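# The Exact Power of Multi-class Boosting with Direct Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direct boosting method chooses its weak classifiers by the performance measure of the task, without a surrogate loss. We determine what such methods can guarantee. (i) For every performance measure on finitely many labels and actions, and every weak learning condition on the votes, the optimal guarantee equals the value of an explicit finite-dimensional problem. (ii) Under the minimal condition, a plurality margin $\gamma$, there is a dichotomy. If two labels have exactly opposite payoffs, trees of depth $\Omega(1/\gamma)$ over the base classifiers are necessary. Otherwise a new algorithm, TurnBoost, succeeds with depth $O(\log(1/\gamma))$. (iii) For classification error, the required depth is $\Theta(1/\gamma)$ with two classes but $\Theta(\log(1/\gamma))$ with any fixed number $K\ge3$ of classes, and in the latter case the required precision is $\gamma^{\Theta(\log(1/\gamma))}$. With three or more classes, TurnBoost also tolerates uniform label noise at any rate below $1-1/K$.

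**Categories and Subject Descriptors**

I.2 [**Artificial Intelligence**]: Learning

**Keywords**

Multi-class classification; boosting; direct optimization; weak learning conditions; noise tolerance

## 1. INTRODUCTION

A boosting algorithm needs a criterion for choosing its next weak classifier. The obvious criterion is the one on which the final classifier will be judged. Whether that criterion is enough for boosting is the subject of this paper.

Existing methods take one of two approaches. The first optimizes a surrogate, usually by reweighting the examples [8]. Its theory is well developed. Mukherjee and Schapire [14] identified the minimal multi-class weak learning condition, which amounts to the existence of a plurality vote with positive margin. Bressan et al. [2] treated general costs, and Nock and Mansour [16] showed how to work with per-example loss values in place of derivatives. Convex potential boosters, however, can be ruined by random label noise [12].

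The second approach optimizes the performance measure itself [13, 19]. For multi-class problems, Zhai, Xia and Wang [20] proposed DMCBoost, whose first phase selects trees by the error of the resulting ensemble. They observed good results with shallow trees and noisy labels, and remarked that no exact weak learning condition is available for their method.

The closest theory concerns two classes. There, evaluating the error of a classifier is a correlational statistical query [3], and such queries characterize Valiant's model of evolvability [6, 18]. Feldman [7] proved that conjunctions, although weakly learnable in this model, are not efficiently learnable to subconstant error over all distributions. He concluded that traditional boosting algorithms cannot be adapted to it. This suggests that direct optimization is too weak, and one would expect more classes to make matters worse, as they do in other settings [5].

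We show that more classes help. Our first result is an exact formula for the best guarantee of any direct booster. It says that the only obstacle is a situation in which informative base classifiers perform exactly like uninformative ones. With two classes, such situations persist until the weak learner combines about $1/\gamma$ base classifiers at once. With three or more classes they disappear at about $\log(1/\gamma)$, and we prove matching bounds on both this depth and the precision of the comparisons.

The reason is geometric. The randomized predictions at a fixed distance from the uniform guess form a sphere. For two classes this sphere has two points, and a small move is impossible. For three classes it is a circle. TurnBoost turns its predictions along the circle for as long as the accuracy rises. At the end, most predictions point nearly toward the correct label or nearly away from it, and either position identifies the label.

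Several tools are borrowed. The refinement argument follows Kearns and Mansour [10], and the analysis of a single step resembles Feldman's analysis of nonlinear losses [7]. The polynomials in the upper bound are Newman's [15], combined as by Beigel, Reingold and Spielman [1] and as used in learning by Klivans, O'Donnell and Servedio [11]. The lower bound dualizes Newman's integral argument, in the spirit of Sherstov [17]. The link between error-based learning and noise tolerance appears in [4, 9].

## 2. DIRECT BOOSTING

Let $\mathcal Y=\{1,\dots,K\}$ be the labels and let $\mathcal A$ be a set of $n$ actions. A *performance measure* is a matrix $W:\mathcal A\times\mathcal Y\to[0,1]$, extended linearly to randomized actions. *Accuracy* is the case $\mathcal A=\mathcal Y$ and $W(a,y)=1(a=y)$. We center each column of $W$:

$$w_y=W(\cdot,y)-\frac1n\sum_{a}W(a,y)\,\mathbf 1\in\mathbb R^{\mathcal A}.$$

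A label is *active* if $w_y\neq0$. Two active labels are *opposed* if $w_{y'}=-\lambda w_y$ for some $\lambda>0$. Norms are Euclidean unless indicated otherwise, so $\|w_y\|\le\sqrt n$.

An instance consists of a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, such as the uniform distribution on a training set, and a finite set $\mathcal H$ of base classifiers $h:\mathcal X\to\mathcal Y$.

A *weak learning condition* $\mathcal C=(C_1,\dots,C_K)$ is a list of nonempty closed subsets of the probability simplex in $\mathbb R^K$, in each of which the rational points are dense. An instance satisfies $\mathcal C$ if, for some distribution $\alpha$ on $\mathcal H$, the vote vector

$$f(x)=\Big(\sum_h\alpha_h1(h(x)=l)\Big)_{l\in\mathcal Y}$$

lies in $C_y$ for almost every $(x,y)$. The *margin condition* $\mathcal C_\gamma$, for $0<\gamma\le1/2$, is

$$C_y=\{c:\ c_y\ge c_l+\gamma\ \text{ for all } l\ne y\}.$$

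This is the minimal condition of [14].

A *direct booster* with depth $r$ and precision $\tau>0$ reaches the data only through calls of the following kind. Put $\Omega=\mathcal Y^r$. The booster submits a rule $\Phi$ that maps $\mathcal X\times\Omega$ to randomized actions. Each tuple $\mathbf h\in\mathcal H^r$ then has performance

$$\mathbb E_{\mathcal D}\,W\big(\Phi(x,\mathbf h(x)),y\big).\tag{1}$$

The weak learner returns a tuple whose performance is within $\tau$ of the largest, and an estimate of that tuple's performance accurate to $\tau$. We call $r$ the depth because a function of $r$ base classifiers is a decision tree with one classifier on each level.

The number $T$ of calls and the precision $\tau$ may not depend on the instance. Otherwise the booster is unrestricted. It knows $\mathcal X$, $W$ and $\mathcal C$, can evaluate the returned classifiers anywhere, and may output any predictor $F$. Its *regret* is $\mathbb E\max_aW(a,y)-\mathbb E\,W(F(x),y)$, which for accuracy is the classification error. It *guarantees* regret $R$ if its expected regret is at most $R$ for every instance satisfying $\mathcal C$ and every valid weak learner.

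For example, the first phase of DMCBoost, with its line search taken over a grid and its errors compared to precision $\tau$, has depth 1 over its class of trees. Its rule adds one weighted vote to the current ensemble and predicts the plurality label.

### 2.1 The Exact Weak Learning Condition

Draw a pair $(y,c)$ from any distribution with $c\in C_y$, and then draw $\omega\in\Omega$ from the product distribution $c^{\otimes r}$. We call the resulting law $m$ of $(y,\omega)$ a *profile*, and write $p$ for its label marginal. A profile is a *trap* if there is a distribution $g$ on $\Omega$ such that

$$\sum_y m(y,\omega)\,w_y=g(\omega)\sum_yp_yw_y\qquad\text{for all }\omega\in\Omega.\tag{2}$$

Equivalently, every rule based on $\omega$ performs as it would if $\omega$ were drawn from $g$ independently of the label. The regret of the best constant action is

$$\operatorname{reg}(p)=\sum_yp_y\max_aW(a,y)-\max_a\sum_yp_yW(a,y).$$

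**THEOREM 1.** *For every $W$, $\mathcal C$ and $r$, the infimum of the regrets guaranteed by direct boosters of depth $r$ is*

$$R^*(\mathcal C,r)=\max\{\operatorname{reg}(p):\ m\text{ is a trap}\}.\tag{3}$$

*In particular, $\mathcal C$ permits direct boosting to arbitrarily small regret if and only if every trap has $\operatorname{reg}(p)=0$.*

The maximum exists because the traps form a compact set, and every profile with a single label is a trap.

As an illustration, suppose the $w_y$ are linearly independent, and take $\mathcal C_\gamma$ and $r=1$. Then (2) forces $m(y,\cdot)=p_yg$, so $g\in C_y$ whenever $p_y>0$. The sets $C_y$ are disjoint, so only one label occurs and $R^*=0$. Accuracy is harder because $\sum_yw_y=0$.

### 2.2 The TurnBoost Algorithm

The booster behind Theorem 1 is not efficient. We now give an explicit one for measures without opposed labels.

Let $k$ be the number of active labels. If their vectors $w_y$ all lie on one line, a constant action is optimal. Otherwise, let $\varphi$ be the smallest angle between two distinct lines $\mathbb Rw_y$, and put

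$$\beta=\sin^2(\varphi/2)\min_{y\text{ active}}\|w_y\|.$$

The algorithm uses one fixed table $\Psi_\sigma:\Omega\to[-1,1]$ for each assignment $\sigma$ of signs to the active labels. These tables are *separators with edge* $\Gamma$ if

$$\sigma_y\,\mathbb E_{\omega\sim c^{\otimes r}}\Psi_\sigma(\omega)\ge\Gamma\qquad\text{for all active }y\text{ and all }c\in C_y.\tag{4}$$

Appendix B constructs them for the margin condition.

Algorithm 1 keeps a unit vector $u(x)\in\mathbb R^{\mathcal A}$ whose coordinates sum to zero. It represents the randomized action $(\mathbf 1+u(x))/n$. Line 5 chooses a direction in which to turn $u(x)$, and line 7 lets the base classifiers decide the sign and size of the turn. The turn is kept only if the measured performance improves (line 9).

**Algorithm 1** TurnBoost.

1. **Input:** separators with edge $\Gamma$, and $\epsilon\in(0,1)$. Set $s=\Gamma\beta\epsilon/(k\sqrt n)$ and $\tau=s^2/(12\sqrt n)$.
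2. Let $u$ be a constant zero-sum unit vector. Obtain an estimate $P$ of its performance by one call.
3. **repeat**
4. &emsp;**for** each active label $j$ **do**
5. &emsp;&emsp;Let $t(x)$ be the component of $w_j/\|w_j\|$ orthogonal to $u(x)$.
6. &emsp;&emsp;Let $\sigma_y(x)=\operatorname{sign}\langle w_y,t(x)\rangle$, with $\operatorname{sign}0=1$.
7. &emsp;&emsp;Let $u'(x,\omega)$ be $u(x)+s\,\Psi_{\sigma(x)}(\omega)\,t(x)$, scaled to unit length.
8. &emsp;&emsp;Submit the rule $(\mathbf 1+u')/n$. Receive $\mathbf h$ and an estimate $P'$.
9. &emsp;&emsp;**if** $P'\ge P+3\tau$ **then** set $u(x)\leftarrow u'(x,\mathbf h(x))$ and $P\leftarrow P'$.
10. **until** a complete pass makes no update.
11. **Output:** at $x$, a best action for an active label $j$ whose line $\mathbb Rw_j$ is closest to $u(x)$.

**THEOREM 2.** *Suppose no two labels are opposed. Given separators with edge $\Gamma$, TurnBoost makes $O(k/\tau)$ calls, and its output is a best action for the true label with probability at least $1-\epsilon$ under $\mathcal D$. For $\mathcal C_\gamma$, separators exist with $r=O(k^2\log k\,\log(1/\gamma))$ and $\Gamma=\gamma^{O(r)}$.*

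For accuracy we can work with three labels at a time, which removes $K$ from the depth.

**THEOREM 3.** *For accuracy with $K\ge3$ under $\mathcal C_\gamma$, a direct booster of depth $12(\lceil\log_2(1/\gamma)\rceil+1)$ guarantees error $\epsilon$ with*

$$T,\ 1/\tau\ \le\ (K/\epsilon)^{O(1)}\,(1/\gamma)^{O(\log(1/\gamma))}.$$

*Suppose further that the label of $x$ is replaced by a uniformly random wrong label with an unknown probability $\eta(x)\le\eta<1-1/K$, and that all calls refer to the noisy labels. Then the same booster has error at most $\epsilon/(1-\frac{K\eta}{K-1})$ on the clean labels.*

A call can be answered by trying every tuple. Hence $(|\mathcal H|/\gamma)^{O(\log(1/\gamma))}(K/\epsilon)^{O(1)}$ approximate evaluations of the error suffice, with no weak learner at all.

Stronger base classifiers make the method polynomial. Under the condition $c_y\ge(1+\gamma)/2$ of AdaBoost.M1, the tables $\pm1$ and $\pm(2\cdot1(\omega=y)-1)$ separate any three labels with $r=1$ and $\Gamma=\gamma$.

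## 3. LOWER BOUNDS

### 3.1 Opposed Labels

The hypothesis of Theorem 2 is necessary for logarithmic depth.

**THEOREM 4.** *Let $B=\big(\frac{1+\gamma}{1-\gamma}\big)^r$. If $w_{y'}=-\lambda w_y\ne0$ with $\lambda>0$, then*

$$R^*(\mathcal C_\gamma,r)\ \ge\ \frac{\max_aW(a,y')-\min_aW(a,y')}{1+\lambda B}.$$

*For accuracy with two classes, $R^*(\mathcal C_\gamma,r)=1/(1+B)$.*

Since $\ln B=\Theta(r\gamma)$, a sufficiently small constant regret requires depth $\Omega(1/\gamma)$. With two classes and depth 1, the optimal error is $(1-\gamma)/2$, which a single base classifier already achieves. Opposed labels also occur for Hamming loss, where a label set is opposed to its complement, and for absolute error on an ordinal scale, where the two ends are opposed.

### 3.2 Multi-class Accuracy

The depth and the precision in Theorem 3 are both optimal in their dependence on $\gamma$, the latter up to the constant in the exponent.

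**THEOREM 5.** *Fix $K\ge3$ and $\delta,\kappa\in(0,1)$. There is $c_0>0$ such that the following holds for all sufficiently small $\gamma$. Whatever its number of calls, no direct booster guarantees accuracy above $1/K+\delta$ under $\mathcal C_\gamma$ if either*

*(a) $r\le c_0\ln(1/\gamma)$, or*

*(b) $r\le\gamma^{-2+\kappa}$ and $\tau\ge\gamma^{c_0\ln(1/\gamma)}$.*

The range of depths in (b) is nearly the largest possible. At depth $O(\gamma^{-2}\log(K/\epsilon))$, Hoeffding's inequality shows that the plurality of a tuple drawn from $\alpha^{\otimes r}$ has expected error at most $\epsilon$, so one call solves the problem. Table 1 collects the results.

**Table 1: Depth needed to guarantee a sufficiently small constant regret under margin $\gamma$, for a fixed measure.**

| Performance measure | Depth |
|---|---|
| Linearly independent $w_y$ | 1 suffices |
| No opposed labels | $O(\log(1/\gamma))$ |
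| Accuracy, $K\ge3$ | $\Theta(\log(1/\gamma))$ |
| Two opposed labels | $\Omega(1/\gamma)$ |
| Accuracy, $K=2$ | $\Theta(1/\gamma)$ |

## 4. CONCLUSION AND FUTURE WORKS

We have found the exact weak learning condition for direct boosting. With at least three classes, classification error alone suffices to boost under the minimal condition, even with uniform label noise. The price is logarithmic depth and quasi-polynomial precision. In particular, adding one base classifier at a time by its error cannot suffice in the worst case, which explains why a method such as DMCBoost needs its second phase.

The lower bounds treat the weak learner as a black box with positive tolerance. They do not cover algorithms that read individual labels or examine every member of $\mathcal H$. We leave open whether $\operatorname{poly}(|\mathcal H|,1/\gamma)$ error evaluations of inverse-polynomial precision suffice when $\mathcal H$ is listed explicitly. The best dependence of $c_0$ on $K$ is also open.

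## APPENDIX

## A. PROOF OF THEOREM 1

The profiles form the convex hull of the compact set $\{\delta_y\otimes c^{\otimes r}:y\in\mathcal Y,\ c\in C_y\}$. They therefore form a compact set, and each comes from a finitely supported law of $(y,c)$.

Call a profile a *$\tau_0$-trap* if, for some distribution $g$ on $\Omega$, the performance of every rule based on $\omega$ differs by at most $\tau_0$ between $m$ and $p\otimes g$. For a rule $\Phi$ this difference is

$$\sum_\omega\Big\langle\Phi(\omega),\ \sum_y\big(m(y,\omega)-p_yg(\omega)\big)w_y\Big\rangle,$$

so every trap is a $0$-trap.

**LEMMA 1.** *If $m$ is a $\tau_0$-trap, then no direct booster with depth $r$ and precision $\tau>\tau_0$ guarantees regret below $\operatorname{reg}(p)$.*

PROOF. Fix a booster with $T$ calls, and let $0<\xi\le(\tau-\tau_0)/5$.

(i) *A random instance.* Represent $m$ by a finitely supported law of $(y,c)$. Move each $c$ slightly within $C_y$ to make it rational, and let $N$ be a large common denominator. Let $\mathcal X$ be a large finite set with the uniform distribution.

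Independently for each $x$, draw $(y,c)$ and give $x$ the label $y$. Let $(h_1(x),\dots,h_N(x))$ be a uniformly random sequence of labels with frequencies exactly $c$. We call these classifiers *voters*. Their uniform vote is $c\in C_y$, so the instance satisfies $\mathcal C$.

Sampling at most $r$ out of $N$ items with and without replacement differs by at most $r^2/N$ in total variation. We may therefore assume that the joint law of the label and any $j\le r$ distinct voters is within $\xi$ of the law of $(y,\omega_1,\dots,\omega_j)$ under $m$.

Add $rT$ groups of $r$ *decoy* classifiers. The outputs of each group at each $x$ are drawn from $g$, independently of everything else.

(ii) *The answers.* The *nominal* performance of a tuple of decoys is (1) with every label replaced by an average over $y\sim p$. At call $i$, return a tuple from the first $ri$ groups with the largest nominal performance, and report that value. With these answers, the $i$th rule depends only on the booster's coins and the first $r(i-1)$ groups, which we call *old*.

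(iii) *The answers are valid with high probability.* Condition on the coins and the old groups, and let $M(\mathbf h)$ be the conditional mean of the performance of $\mathbf h$ at call $i$. That performance is an average of $|\mathcal X|$ independent variables in $[0,1]$. The same holds for the nominal performance of a decoy tuple, which also has mean $M(\mathbf h)$. Take $|\mathcal X|$ large. By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ all these quantities are within $\xi$ of their means at every call.

The entries of a tuple $\mathbf h$ that are not old come from at most $r$ sources, where a source is either the set of voters or one decoy group. Form $\mathbf h'$ by assigning each source its own group among those numbered $r(i-1)+1,\dots,ri$. Decoys keep their positions within the group. The $j$ distinct voters become the first $j$ members of the group assigned to them.

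At each $x$, averaging the rule over the non-old decoys in $\mathbf h$ leaves a rule based on the $j$ voter outputs. The definition of a $\tau_0$-trap and part (i) give

$$M(\mathbf h)\le M(\mathbf h')+\tau_0+\xi .$$

The tuple $\mathbf h'$ was a candidate at call $i$. Hence the returned tuple is within $\tau_0+5\xi\le\tau$ of the best, and the reported value is accurate to $2\xi$.

(iv) *The regret.* With these answers, the output is independent of the labels, so its expected regret is at least $\operatorname{reg}(p)$. Replacing invalid answers by valid ones changes this expectation by at most $\xi$. Thus some fixed instance and valid weak learner give expected regret at least $\operatorname{reg}(p)-\xi$. Since $\xi$ can be arbitrarily small, the lemma follows. □

PROOF OF THEOREM 1. Lemma 1 shows that no booster guarantees less than $R^*$. For the converse, fix $\epsilon>0$.

(i) For a profile $m$, put $v(\omega)=\sum_ym(y,\omega)w_y$ and

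$$\operatorname{gap}(m)=\sum_\omega\|v(\omega)\|-\Big\|\sum_\omega v(\omega)\Big\|\ \ge0 .$$

By the equality case of the triangle inequality, the gap vanishes exactly when (2) holds. It is therefore bounded away from zero on the compact set of profiles with $\operatorname{reg}(p)\ge R^*+\epsilon$. Since $\operatorname{reg}(p)\le1$, there is $\Lambda\ge1$ such that every profile satisfies

$$\operatorname{reg}(p)\le R^*+\epsilon+\Lambda\operatorname{gap}(m).\tag{5}$$

(ii) For a finite partition $\mathcal P$ of $\mathcal X$, define

$$U(\mathcal P)=\sum_{A\in\mathcal P}\big\|\mathbb E[1(x\in A)\,w_y]\big\|\in[0,\sqrt n].$$

Let $R(\mathcal P)$ be the least regret of a predictor that is constant on each cell. Refinement cannot increase $R$. Write $\mathcal P_{\mathbf h}$ for the refinement of $\mathcal P$ by the value of $\mathbf h(x)$.

Draw $\mathbf h\sim\alpha^{\otimes r}$. For each cell $A$ of positive probability, the law $m_A$ of $(y,\mathbf h(x))$ given $x\in A$ is a profile. Jensen's inequality and (5) give

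$$\mathbb E_{\mathbf h}U(\mathcal P_{\mathbf h})-U(\mathcal P)\ \ge\ \sum_A\Pr[A]\operatorname{gap}(m_A)\ \ge\ \frac{R(\mathcal P)-R^*-\epsilon}{\Lambda}.\tag{6}$$

(iii) Assign a zero-sum vector $u_{A,\omega}$ of norm at most 1 to each pair $(A,\omega)$, and consider the rule $(\mathbf 1+u_{A,\omega})/n$. Its performance is

$$\mathbb E\Big[\frac1n\sum_aW(a,y)\Big]+\frac1n\,\mathbb E\langle u_{A,\omega},w_y\rangle,\tag{7}$$

where $A$ is the cell of $x$ and $\omega=\mathbf h(x)$. The first term is constant. The maximum of the second over all assignments is $U(\mathcal P_{\mathbf h})/n$.

The booster submits every assignment with values in an $\epsilon/(4\Lambda)$-net, uses precision $\tau=\epsilon/(12\Lambda n)$, and keeps the tuple with the highest reported value. This tuple maximizes $U(\mathcal P_{\mathbf h})$ to within $\epsilon/(4\Lambda)+3n\tau=\epsilon/(2\Lambda)$.

(iv) Start with one cell and refine repeatedly in this way. By (6), each refinement made while $R(\mathcal P)>R^*+2\epsilon$ raises $U$ by at least $\epsilon/(2\Lambda)$. After $\lfloor2\Lambda\sqrt n/\epsilon\rfloor+1$ refinements we must have $R(\mathcal P)\le R^*+2\epsilon$.

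Finally, evaluate every assignment of actions to cells and output the one with the best estimate. Its regret is at most $R^*+2\epsilon+2\tau\le R^*+3\epsilon$. The number of calls is bounded in terms of $W$, $\mathcal C$, $r$ and $\epsilon$ alone. □

## B. PROOF OF THEOREM 2

PROOF. (i) *Number of calls.* Both $P$ and $P'$ are accurate to $\tau$, so every update raises the true performance by at least $\tau$. There are thus at most $1/\tau$ updates and at most $1+k(1+1/\tau)$ calls.

(ii) *Correctness.* Let $u$ be the final vector field. For an active label $j$, let $e_j$ be the probability that $y=j$ and line 11 selects a line other than $\mathbb Rw_j$. Suppose $e_j>\epsilon/k$, and consider the call for $j$ in the last pass.

Since $t(x)\perp u(x)$ and $\|t(x)\|\le1$, the scaling in line 7 moves the vector by at most $\sqrt{1+s^2}-1\le s^2/2$. Therefore

$$\langle u'(x,\omega)-u(x),w_y\rangle\ \ge\ s\,\Psi_{\sigma(x)}(\omega)\langle t(x),w_y\rangle-\sqrt n\,s^2/2 .$$

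Draw $\mathbf h\sim\alpha^{\otimes r}$, so that $\mathbf h(x)\sim f(x)^{\otimes r}$ with $f(x)\in C_y$. By (4) and the choice of $\sigma(x)$,

$$\mathbb E_{\mathbf h}\langle u'(x,\mathbf h(x))-u(x),w_y\rangle\ \ge\ s\Gamma\,|\langle t(x),w_y\rangle|-\sqrt n\,s^2/2 .\tag{8}$$

This also holds for inactive $y$, for which $w_y=0$.

If a different line is selected at $x$, the angle between $u(x)$ and $\mathbb Rw_j$ is at least $\varphi/2$. In that case $\langle t(x),w_j\rangle=\|w_j\|\,\|t(x)\|^2\ge\beta$. Averaging (8) over $\mathcal D$ and using (7), some tuple raises the performance by at least

$$\frac1n\Big(\frac{s\Gamma\beta\epsilon}{k}-\frac{\sqrt n\,s^2}{2}\Big)=\frac{s^2}{2\sqrt n}=6\tau .$$

The search and the two estimates lose at most $3\tau$ in total. So line 9 makes an update, a contradiction. Hence $\sum_je_j\le\epsilon$.

When the selected label $j$ has the same line as the true label $y$, the vector $w_j$ is a positive multiple of $w_y$, because no labels are opposed. The two labels then have the same best actions. When $y$ is inactive, every action is best.

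(iii) *Separators.* Let $J=\lceil\log_2(1/\gamma)\rceil$, $\ell=\lceil\log_9(4k)\rceil$, $r=\ell k(k-1)(J+1)$, and

$$A(z)=\prod_{i=0}^{J}(z+2^{-i})^{2\ell}.$$

For $z\in[\gamma,1]$, every ratio $|z-2^{-i}|/(z+2^{-i})$ is at most 1. Some $i\le J$ satisfies $2^{-i}\le z\le2^{1-i}$, and its ratio is at most $1/3$. Thus

$$0\le A(-z)\le A(z)/(4k)\qquad\text{for }z\in[\gamma,1].\tag{9}$$

For an orientation $o$ of the complete graph on the active labels, let

$$Q_o(c)=\prod_{(l\to l')\in o}A(c_l-c_{l'}).$$

The sum of these polynomials is

$$Z(c)=\prod_{\{l,l'\}}\big(A(c_l-c_{l'})+A(c_{l'}-c_l)\big)\ \ge\ 2^{-Jr}.$$

Put $\sigma(o)=\sigma_l$ if all edges at some label $l$ point away from $l$, and $\sigma(o)=0$ if there is no such label.

The weights $Q_o(c)/Z(c)$ define a random orientation with independent edges. If $y$ is active and $c\in C_y$, then by (9) all edges at $y$ point away from $y$ with probability at least $3/4$. Hence

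$$\sigma_y\sum_o\sigma(o)Q_o(c)\ \ge\ Z(c)/2 .$$

Each $Q_o$ is a product of $r$ factors of the form $c_l-c_{l'}+2^{-i}$. Replace the $j$th factor by $1(\omega_j=l)-1(\omega_j=l')+2^{-i}$. This gives a function $\widehat Q_o(\omega)$, bounded by $2^r$ in absolute value, whose mean under $c^{\otimes r}$ is $Q_o(c)$. There are at most $2^r$ orientations. Therefore

$$\Psi_\sigma=4^{-r}\sum_o\sigma(o)\widehat Q_o$$

takes values in $[-1,1]$ and satisfies (4) with $\Gamma=2^{-(J+2)r-1}$. □

## C. PROOF OF THEOREM 3

PROOF. For each pair of labels, choose a set $S$ of three labels containing it, and restrict the actions to $S$. The active labels are then exactly those in $S$. Their vectors have length $\sqrt{2/3}$ and meet at angles $2\pi/3$. No two are opposed, and $\beta$ is an absolute constant.

Run TurnBoost for each pair with $\epsilon/K^2$ in place of $\epsilon$. Here $k=n=3$ and $\ell=2$, so $r=12(J+1)$ and $\tau=\Omega(\Gamma^2\epsilon^2/K^4)$. This gives the stated bounds.

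Predict $y$ if the runs for all pairs containing $y$ output $y$, and predict arbitrarily if there is no such label. At most one label qualifies, since any two labels share a run. A mistake requires some run to err on an example whose label belongs to its set $S$. By the union bound, the error is at most $\epsilon$.

For a noisy label $\tilde y$, the identity $\sum_yw_y=0$ gives

$$\mathbb E[w_{\tilde y}\mid x,y]=\lambda(x)w_y,\qquad\lambda(x)=1-\frac{K\eta(x)}{K-1}\in(0,1].$$

Multiply (8) by $\lambda(x)$ before averaging over $\mathcal D$. The negative term can only shrink in magnitude. The same argument therefore gives $\mathbb E[\lambda(x)1(F(x)\ne y)]\le\epsilon$, and the claim follows. □

## D. PROOF OF THEOREM 4

PROOF. Let $c$ put mass $(1+\gamma)/2$ on $y$ and $(1-\gamma)/2$ on $y'$, and let $c'$ exchange these masses. Then $c\in C_y$ and $c'\in C_{y'}$. Define

$$p_{y'}=\frac1{1+\lambda B},\qquad p_y=1-p_{y'},\qquad m(y,\cdot)=p_y\,c^{\otimes r},\qquad m(y',\cdot)=p_{y'}\,c'^{\otimes r}.$$

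Since $c'^{\otimes r}\le Bc^{\otimes r}$, we have $m(y,\omega)\ge\lambda m(y',\omega)$ for all $\omega$. The left side of (2) is thus always a nonnegative multiple of $w_y$, so $m$ is a trap. A best action for $y$ is a best constant action, and it is a worst action for $y'$. This gives the inequality.

Now consider accuracy with two classes, and take any trap, say with $p_1\ge p_2$. Equation (2) implies $m(1,\omega)\ge m(2,\omega)$ for all $\omega$. At $\omega=(2,\dots,2)$ this yields

$$p_1\Big(\frac{1-\gamma}2\Big)^r\ \ge\ p_2\Big(\frac{1+\gamma}2\Big)^r.$$

Hence $\operatorname{reg}(p)=p_2\le1/(1+B)$, which matches the lower bound. □

## E. PROOF OF THEOREM 5

We first construct a trap for multilinear polynomials, and then reduce polynomials of logarithmic degree to the multilinear case. For $\zeta\in(\mathbb R\setminus\{0\})^{K-1}$, let $\operatorname{lab}(\zeta)$ be the first index $i$ with $\zeta_i<0$, or $K$ if there is none. We write $|D|$ for the mass of a measure and $D(Q)$ for the integral of $Q$.

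**LEMMA 2.** *For every $\delta>0$ there are finitely supported nonnegative measures $D_1,\dots,D_K$ and $G$ on $(\mathbb R\setminus\{0\})^{K-1}$ with the following properties.*

- *$D_y$ is supported on $\{\operatorname{lab}=y\}$.*
- *$\sum_y|D_y|=1$, each $|D_y|\le1/K+\delta$, and $|G|\le1/K$.*
- *For every multilinear polynomial $Q$, the number $D_y(Q)-y\,G(Q)$ does not depend on $y$.*

PROOF. Let $V$ be the finite-dimensional space of tuples $\mathbf Q=(Q_1,\dots,Q_K)$ of multilinear polynomials with $\sum_yQ_y=0$. Each $\zeta$ defines two linear functionals on $V$:

$$a_\zeta(\mathbf Q)=Q_{\operatorname{lab}(\zeta)}(\zeta),\qquad b_\zeta(\mathbf Q)=-\sum_yy\,Q_y(\zeta).$$

(i) We claim that if all these functionals are nonnegative at $\mathbf Q$, then $\mathbf Q=0$.

The multilinear polynomial $\sum_yyQ_y$ is bounded above on $\mathbb R^{K-1}$, so it is constant. On the open set $\{\operatorname{lab}=y\}$, each coordinate $\zeta_i$ with $i>y$ is unbounded in both directions. Since $Q_y$ is nonnegative there, it does not depend on these coordinates.

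We now show, for $i=K-1,\dots,1$ in turn, that no $Q_y$ depends on $\zeta_i$. Assume this for all larger indices. Then $Q_y'=\partial Q_y/\partial\zeta_i$ is a polynomial in $\zeta_1,\dots,\zeta_{i-1}$, and it vanishes for $y<i$. When these variables are positive and $y>i$, we have $Q_y\ge0$ for all $\zeta_i>0$, so $Q_y'\ge0$. The identities $\sum_yQ_y'=0$ and $\sum_yyQ_y'=0$ give

$$\sum_{y>i}(y-i)\,Q'_y=0 .$$

Hence each $Q_y'$ with $y>i$ vanishes on an open orthant, and so identically. Then $Q_i'=0$ as well.

All the $Q_y$ are therefore nonnegative constants with sum zero. This proves the claim.

(ii) By the separation theorem, the convex cone generated by the $a_\zeta$ and $b_\zeta$ is the whole dual space of $V$. Express a basis and its negatives in this cone. It follows that every functional $\phi$ is a finite nonnegative combination of the generators with total weight $O(\|\phi\|)$.

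Choose points $\zeta^y$ with $\operatorname{lab}(\zeta^y)=y$, and put $\phi_t=\sum_ya_{t\zeta^y}$ for $t>0$. Since $\sum_yQ_y(0)=0$ on $V$, we have $\phi_t\to0$ as $t\to0$. Add to $\phi_t$ the representation of $-\phi_t$ just described.

Collect the weights of the $a_\zeta$ into measures $D_y$ according to $\operatorname{lab}(\zeta)$, and the weights of the $b_\zeta$ into $G$. Then

$$\sum_y\big(D_y(Q_y)-y\,G(Q_y)\big)=0\qquad\text{for all }\mathbf Q\in V,$$

while $|D_y|\to1$ and $|G|\to0$ as $t\to0$. Tuples with one entry $Q$, one entry $-Q$ and zeros elsewhere give the last property. Take $t$ small and divide all the measures by $\sum_y|D_y|$. □

**LEMMA 3.** *Let $L\ge2$ and $0<\theta<1$, and let $d\ge0$ be an integer with $d<\frac{4}{\pi^2L}\ln\frac1\theta$. For every real $\zeta$ with $1/L\le|\zeta|\le L$, there is a distribution $\mu_\zeta$ on $\{z:\theta\le|z|\le1,\ z\zeta>0\}$ such that, for each $j\le d$, the $j$th moment of $\mu_\zeta$ is given by a single affine function of $\zeta$.*

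PROOF. We first find distributions $\nu_0,\nu_1$ on $[\theta,1]$ such that, up to degree $d$, their even moments agree and the odd moments of $\nu_1$ are $L^2$ times those of $\nu_0$.

Suppose there are none. Strictly separating the two compact convex sets of moment vectors gives an even polynomial $E$ and an odd polynomial $O$, of degree at most $d$, with

$$E(z)+O(z)>0>E(z)+L^2O(z)\qquad\text{on }[\theta,1].$$

On this interval, then, $O<0$ and $|O|<E<L^2|O|$. The polynomial $P=E-LO$ satisfies $P(z)>0$ and $|P(-z)|\le\frac{L-1}{L+1}P(z)$ there. Since $\ln\frac{L+1}{L-1}\ge2/L$,

$$\int_\theta^1\ln\Big|\frac{P(z)}{P(-z)}\Big|\,\frac{dz}{z}\ \ge\ \frac2L\ln\frac1\theta .$$

Following Newman [15], factor $P$ over the complex numbers. A zero root contributes nothing to the integral. A root $z_0\ne0$ contributes at most

$$\int_0^\infty\ln\Big|\frac{z+|z_0|}{z-|z_0|}\Big|\,\frac{dz}z=\frac{\pi^2}2 .$$

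Hence $d\pi^2/2\ge(2/L)\ln(1/\theta)$, contrary to the assumption.

For $\zeta\in[1/L,L]$, write $\zeta=(1-t)/L+tL$ and set $\mu_\zeta=(1-t)\nu_0+t\nu_1$. Let $\mu_{-\zeta}$ be the reflection of $\mu_\zeta$. For either sign of $\zeta$, the even moments of $\mu_\zeta$ equal those of $\nu_0$, and its odd moments are $L\zeta$ times those of $\nu_0$. □

PROOF OF THEOREM 5. Take the measures of Lemma 2. Choose $L\ge2$, depending only on $K$ and $\delta$, so that every coordinate in their supports has absolute value in $[1/L,L]$. Put

$$\rho=(K\gamma^{\kappa/2})^{1/K},\qquad\theta=4\rho,\qquad\nu=\gamma^{1-\kappa/2}.$$

For small $\gamma$ we have $\theta\le1/2$ and $\ln(1/\theta)\ge\frac{\kappa}{4K}\ln(1/\gamma)$. Let $d$ be the largest integer allowed by Lemma 3, so that $d=\Omega(\ln(1/\gamma))$.

(i) *Votes with margin $\gamma$.* For $z\in\mathbb R^{K-1}$ with $\theta\le|z_i|\le1$, define

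$$q_y(z)=\sum_{i<y}\rho^iz_i,\qquad\chi_y(z)=\nu\Big(q_y(z)-\frac1K\sum_lq_l(z)\Big),\qquad c_y(z)=\frac{1+\chi_y(z)}K .$$

Since $|q_y|\le2\rho$, we have $|\chi_y|\le\nu\theta$. Also $\sum_y\chi_y=0$, so $c(z)$ is a probability vector.

Let $y=\operatorname{lab}(z)$. For $l<y$, all terms of $q_y-q_l$ are positive, and $q_y-q_l\ge\rho^{K-1}\theta\ge\rho^K$. For $l>y$, we have $q_y-q_l\ge\rho^y\theta-2\rho^{y+1}\ge\rho^K$. The margin of $c(z)$ is therefore at least $\nu\rho^K/K=\gamma$, and $c(z)\in C_y$.

(ii) *The profile.* Given $\zeta$, draw the coordinates $z_i\sim\mu_{\zeta_i}$ independently, and then draw $\omega\sim c(z)^{\otimes r}$. This procedure preserves $\operatorname{lab}$. Let it carry $D_y$ to a measure $m(y,\cdot)$ on $\Omega$, and $G$ to a measure $G'$. By (i), $m$ is a profile, and $p_y=|D_y|\le1/K+\delta$.

Write $G'=|G|\,g$ for a distribution $g$, chosen arbitrarily if $G=0$. Lemma 2 with $Q=1$ shows that $p_y-y|G|$ does not depend on $y$.

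(iii) *Low and high degrees.* Expand

$$c(z)^{\otimes r}(\omega)=K^{-r}\sum_{I\subseteq\{1,\dots,r\}}\ \prod_{i\in I}\chi_{\omega_i}(z).\tag{10}$$

The terms with $|I|\le d$ are polynomials of degree at most $d$ in $z$. By Lemma 3, their expectations are multilinear in $\zeta$. By Lemma 2, their contribution to $m(y,\cdot)-yG'$ does not depend on $y$. Consequently

$$m(y,\omega)-p_y\,g(\omega)=H(\omega)+E_y(\omega)-y\,E_0(\omega),\tag{11}$$

where $H$ does not depend on $y$, and $E_y$ and $E_0$ are the contributions of the terms with $|I|>d$ to $m(y,\cdot)$ and $G'$, respectively.

Each term of (10) with $I\neq\emptyset$ sums to zero over $\omega$, and so does the left side of (11). Hence $\sum_\omega H(\omega)=0$. For any rule, $\sum_y\Phi(\omega)_y=1$, so $H$ contributes nothing to the difference between its accuracies under $m$ and under $p\otimes g$. Thus $m$ is a $\tau_0$-trap with

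$$\tau_0=\sum_{y=1}^K\|E_y\|_1+K\|E_0\|_1 .$$

(iv) *The two cases.* If $r\le d$, there are no terms with $|I|>d$, and $\tau_0=0$.

If $r\le\gamma^{-2+\kappa}$, then $r\nu^2\le1$. The products in (10) are orthogonal under the uniform distribution on $\Omega$, with squared norms at most $(\nu\theta)^{2|I|}$. By the Cauchy–Schwarz inequality, the part of (10) with $|I|>d$ has $\ell_1$ norm at most

$$\Big(\sum_{j>d}\binom rj(\nu\theta)^{2j}\Big)^{1/2}\le\Big(\sum_{j>d}\theta^{2j}\Big)^{1/2}\le2\theta^{d+1}.$$

Since $\sum_y|D_y|=1$ and $K|G|\le1$, we obtain

$$\tau_0\le4\theta^{d+1}=\exp\big(-\Omega(\ln^2(1/\gamma))\big).$$

For a sufficiently small $c_0=c_0(K,\delta,\kappa)$, either hypothesis of the theorem therefore gives $\tau>\tau_0$. By Lemma 1, no such booster guarantees error below $\operatorname{reg}(p)=1-\max_yp_y\ge1-1/K-\delta$. □
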